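# A short proof of strong convergence for the inertial parallel CQ subgradient extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kitisak, Cholamjiak and Yambangwai gave a strong convergence theorem for an inertial parallel CQ subgradient extragradient method. It concerns finitely many monotone, Lipschitz continuous variational inequalities that have a common solution in a real Hilbert space. After correcting two misprints in the algorithm, we deduce the theorem from two elementary inequalities and a single weak cluster point. The proof does not use maximal monotonicity, the Kadec–Klee property, or convexity of the solution set. It also dispenses with the original summability hypothesis: the inertial parameters may form any bounded real sequence.

*Keywords:* CQ algorithm, subgradient extragradient method, parallel algorithm, inertial method, variational inequality.

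*2010 MSC:* 65K15; 47J25.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We call a mapping $A:H\to H$

(i) *monotone* when $\langle Ax-Ay,x-y\rangle\ge 0$ for all $x,y\in H$;

(ii) *$L$-Lipschitz continuous*, where $L>0$, when $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$.

If a set $K$ has a unique point nearest to $x$, we denote that point by $P_Kx$. Only three textbook facts are used without proof (see [2]). First, a bounded sequence has a weakly convergent subsequence. Second, a closed convex set is weakly closed. Third, if $K$ is nonempty, closed and convex, then $P_Kx$ exists and

$$\langle x-P_Kx,\;v-P_Kx\rangle\le 0,\qquad \forall v\in K. \tag{1}$$

The variational inequality problem asks for a point $x^*\in C$ with

$$\langle Ax^*,v-x^*\rangle\ge 0,\qquad \forall v\in C, \tag{2}$$

and $VI(A,C)$ stands for its solution set. The extragradient method of Korpelevich [14] treats (2) with two projections onto $C$ per iteration. Censor, Gibali and Reich [3] showed that a half-space can take the place of $C$ in the second projection. Strong convergence can be enforced by the hybrid, or CQ, step of Haugazeau [9]; see also [1, 19]. This step was combined with the extragradient method in [17] and with its half-space variant in [4]. Step size rules that avoid knowledge of $L$ go back to Khobotov [12].

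The common variational inequality problem, studied by Censor et al. [5], is to find a point of

$$F=\bigcap_{i=1}^N VI(A_i,C). \tag{3}$$

Hieu [10, 11] performs $N$ subgradient extragradient steps in parallel and passes only the farthest of the resulting points to the CQ step. Inertial hybrid methods for variational inequalities appear in [8, 20]. Kitisak, Cholamjiak and Yambangwai [13] equipped the parallel scheme with inertia and a line search (Algorithm 2.1 below). Their main result [13, Theorem 2.5] asserts strong convergence to $P_Fx_1$ when the $A_i$ are monotone and Lipschitz continuous, $F\ne\emptyset$, and the inertial parameters satisfy

$$0\le\theta_n\le\theta<1,\qquad \sum_n\theta_n\|x_n-x_{n-1}\|<\infty. \tag{4}$$

The proofs in [10, 13] contain three separate arguments.

(a) An estimate shows that the CQ step never cuts off a solution.

(b) A second estimate, combined with the maximal monotonicity of $A_i$ plus the normal cone operator, shows that weak cluster points are solutions.

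(c) The solution set is shown to be closed and convex, every weak cluster point is identified with the nearest solution, and the Kadec–Klee property is applied.

The most economical treatment of a closely related method that we know is that of Malitsky and Semenov [15]. They use Minty's lemma in place of maximal monotonicity, but keep the second estimate and argument (c). Argument (c) also appears in the recent paper [6].

In this paper we prove the theorem of [13] without the second estimate and without (c). We derive the estimate in (a) for every point of $C$, rather than for solutions only, so that it also does the work of (b). Once a single weak cluster point is known to be a solution, we insert it into the inequality defining the set $Q_n$. This gives norm convergence of the whole sequence in one line. The inertial term is never expanded, and so (4) can be weakened to boundedness of $\{\theta_n\}$.

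The ingredients are classical, and the contribution is their arrangement. Extragradient estimates with a free test point are standard in complexity analysis; see Nemirovski [18]. The segment argument in Theorem 2.5 is Minty's [16]. The properties of $Q_n$ in Lemma 2.4 are those behind the weak-to-strong arguments of [1, 9, 19]. For nonexpansive mappings, Dong et al. [7] observed that a CQ method tolerates bounded inertial parameters.

## 2. Main Result

In this section $A_1,\dots,A_N:H\to H$ are monotone and Lipschitz continuous, and the set $F$ in (3) is nonempty. We fix a common Lipschitz constant $L$, which the algorithm does not use. The following is Algorithm 2.1 of [13], with a wider range for $\theta_n$ and with the two corrections explained in Remark 2.6.

**Algorithm 2.1.** *(Inertial parallel CQ subgradient extragradient method)*

**Initialization:** Choose $\rho,\mu\in(0,1)$, a bounded real sequence $\{\theta_n\}$ and points $x_0,x_1\in H$. Start with $n=1$.

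**Step 1.** Put $s_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** For each $i$, let $\lambda_n^i$ be the first of the numbers $1,\rho,\rho^2,\dots$ for which the point $y_n^i=P_C(s_n-\lambda_n^iA_is_n)$ satisfies

$$\lambda_n^i\|A_is_n-A_iy_n^i\|\le\mu\|s_n-y_n^i\|. \tag{5}$$

**Step 3.** For each $i$, put $z_n^i=P_{T_n^i}(s_n-\lambda_n^iA_iy_n^i)$, where

$$T_n^i=\{v\in H:\langle s_n-\lambda_n^iA_is_n-y_n^i,\;v-y_n^i\rangle\le0\}.$$

**Step 4.** Among $z_n^1,\dots,z_n^N$, let $\bar z_n$ be a point farthest from $s_n$.

**Step 5.** Put $x_{n+1}=P_{C_n\cap Q_n}x_1$, where

$$C_n=\{v\in H:\|\bar z_n-v\|\le\|s_n-v\|\},\qquad Q_n=\{v\in H:\langle v-x_n,\;x_n-x_1\rangle\ge0\}.$$

**Step 6.** Increase $n$ by one and return to Step 1.

We write $r_n=\|x_n-x_1\|$ and

$$\Delta_n^i(v)=\|s_n-v\|^2-\|z_n^i-v\|^2=\langle s_n-z_n^i,\;s_n+z_n^i-2v\rangle. \tag{6}$$

This expression is affine in $v$, so $C_n$ is closed and convex, as are $T_n^i$ and $Q_n$. Expanding $\|(v-x_n)+(x_n-x_1)\|^2$ turns the definition of $Q_n$ into the first of our two inequalities:

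$$\|v-x_n\|^2\le\|v-x_1\|^2-r_n^2,\qquad\forall v\in Q_n. \tag{7}$$

The second is (8) below.

**Lemma 2.2.** *The search in Step 2 terminates, and $\lambda_n^i\ge\lambda_*:=\min\{1,\rho\mu/L\}$.*

*Proof.* Every trial value not exceeding $\mu/L$ satisfies (5), so the search terminates. Either $\lambda_n^i=1$, or the preceding trial value $\lambda_n^i/\rho$ was rejected and therefore exceeds $\mu/L$. □

**Lemma 2.3.** *At every iteration, for all $i$ and all $v\in C$,*

$$(1-\mu^2)\|s_n-y_n^i\|^2+2\lambda_n^i\langle A_iv,\;y_n^i-v\rangle\le\Delta_n^i(v). \tag{8}$$

*Proof.* We omit the indices $n$ and $i$. By (1), $C\subset T$. Applying (1) to $P_T$ at the point $v$, and then using $z\in T$, we get

$$\langle s-z,v-z\rangle\le\lambda\langle Ay,v-z\rangle,\qquad \langle s-y,z-y\rangle\le\lambda\langle As,z-y\rangle.$$

Add these inequalities, multiply by $2$, and use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ on the left. The terms $\|s-z\|^2$ cancel, leaving

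$$\|s-y\|^2+\|z-y\|^2-\Delta(v)\le2\lambda\langle Ay,v-y\rangle+2\lambda\langle As-Ay,z-y\rangle.$$

By monotonicity, the first term on the right is at most $2\lambda\langle Av,v-y\rangle$. By (5), the second is at most

$$2\mu\|s-y\|\,\|z-y\|\le\mu^2\|s-y\|^2+\|z-y\|^2.$$

Rearranging gives (8). □

**Lemma 2.4.** *Algorithm 2.1 has the following properties.*

*(i) For every $n\ge1$, the point $x_{n+1}$ is well defined and $F\subset Q_n$.*

*(ii) The sequence $\{r_n\}$ is nondecreasing and has a finite limit $r$. For all $i$ and all $v\in H$, the quantities $\|s_n-x_n\|$, $\|z_n^i-s_n\|$, $\Delta_n^i(v)$ and $\|y_n^i-s_n\|$ tend to $0$.*

*Proof.* (i) For $v\in F$, the inner product in (8) is nonnegative because $y_n^i\in C$. Hence

$$0\le(1-\mu^2)\|s_n-y_n^i\|^2\le\Delta_n^i(v),\qquad\forall v\in F, \tag{9}$$

and in particular $F\subset C_n$. We have $Q_1=H$. If $F\subset Q_n$, then $C_n\cap Q_n$ contains $F$, so $x_{n+1}$ exists, and (1) gives $F\subset C_n\cap Q_n\subset Q_{n+1}$. Thus (i) follows by induction.

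(ii) Taking $v\in F$ in (7) shows that $\{r_n\}$ is bounded. Taking $v=x_{n+1}$ gives $\|x_{n+1}-x_n\|^2\le r_{n+1}^2-r_n^2$. Therefore $r_n\uparrow r<\infty$ and $x_{n+1}-x_n\to0$. Since $\{\theta_n\}$ is bounded, $s_n-x_n\to0$ as well. By Step 4 and $x_{n+1}\in C_n$,

$$\|z_n^i-s_n\|\le\|\bar z_n-s_n\|\le\|\bar z_n-x_{n+1}\|+\|x_{n+1}-s_n\|\le2\|x_{n+1}-s_n\|\to0.$$

The sequences $\{s_n\}$ and $\{z_n^i\}$ are thus bounded, and (6) gives $\Delta_n^i(v)\to0$. Finally, (9) gives $y_n^i-s_n\to0$. □

**Theorem 2.5.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A_1,\dots,A_N:H\to H$ be monotone and Lipschitz continuous with $F=\bigcap_{i=1}^N VI(A_i,C)\ne\emptyset$. Let $\rho,\mu\in(0,1)$, let $\{\theta_n\}$ be bounded, and let $x_0,x_1\in H$. Then $P_Fx_1$ exists, and it is the strong limit of each of the sequences $\{x_n\}$, $\{y_n^i\}$, $\{z_n^i\}$ of Algorithm 2.1.*

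*Proof.* By Lemma 2.4, $\{x_n\}$ lies in the closed ball with centre $x_1$ and radius $r$. Choose one weakly convergent subsequence $x_{n_k}\rightharpoonup p$. Then $\|p-x_1\|\le r$. Moreover, $y_{n_k}^i\rightharpoonup p$ for every $i$, so $p\in C$.

For each $v\in C$, inequality (8) and Lemmas 2.2 and 2.4 give

$$\langle A_iv,\;p-v\rangle=\lim_{k\to\infty}\langle A_iv,\;y_{n_k}^i-v\rangle\le\lim_{k\to\infty}\frac{|\Delta_{n_k}^i(v)|}{2\lambda_*}=0.$$

Given $u\in C$, take $v=p+t(u-p)$ with $0<t\le1$, divide by $t$ and let $t\to0$. By continuity, $\langle A_ip,u-p\rangle\ge0$. Hence $p\in F$.

It follows that $p\in Q_n$ for every $n$, and (7) yields

$$\|p-x_n\|^2\le\|p-x_1\|^2-r_n^2\le r^2-r_n^2\to0.$$

So $x_n\to p$, and by Lemma 2.4 also $y_n^i\to p$ and $z_n^i\to p$. For any $v\in F$, letting $n\to\infty$ in (7) now gives

$$\|v-p\|^2+\|p-x_1\|^2\le\|v-x_1\|^2.$$

Thus $p$ is the unique point of $F$ nearest to $x_1$. □

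**Remark 2.6.** Condition (4) makes $\{\theta_n\}$ bounded, so Theorem 2.5 contains [13, Theorem 2.5]. Three details of the printed text of [13] need comment.

(i) The set $Q_n$ is printed there with $x_n-x_0$ in place of $x_n-x_1$. The proof in [13] uses $x_n=P_{Q_n}x_1$, which corresponds to the definition above. The two versions agree when $x_0=x_1$, but otherwise the printed one can break down. For example, take $H=\mathbb R$, $C=\{0\}$, $N=1$, $A_1=0$, $\theta_n=0$, $x_0=0$ and $x_1=1$. Then $C_1=(-\infty,\tfrac12]$ is disjoint from the printed $Q_1=[1,\infty)$.

(ii) The initialization is printed with $\rho>0$, while the proof of [13, Lemma 2.2] uses $\rho\in(0,1)$. For $\rho\ge1$ the search need not terminate: if $C=H=\mathbb R$, $A_1x=x$ and $s_1\ne0$, then (5) reads $\lambda_1^1\le\mu$. If $\rho\ge1$ and all searches do terminate, our proof applies with $\lambda_*=1$.

(iii) The definition of $F$ in [13] shows a separate constraint set for each $i$, although the algorithm and the theorem use a single set $C$. Our proof covers this reading too. Given closed convex sets $K_i$ with $F=\bigcap_i VI(A_i,K_i)\ne\emptyset$, replace $C$ by $K_i$ in Step 2 and in each argument concerning the index $i$.

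## 3. Application to Signal and Image Recovery

In the recovery models of [13], an unknown signal or image $x\in\mathbb R^d$ is observed through filtering or blurring matrices $B_1,\dots,B_N$. From the data $b_1,\dots,b_N$, one seeks a common solution of the problems

$$\min_{x\in\mathbb R^d}\ \tfrac12\|B_ix-b_i\|^2,\qquad i=1,\dots,N. \tag{10}$$

**Corollary 3.1.** *Suppose that the problems (10) have a common minimizer. Apply Algorithm 2.1 with $C=H=\mathbb R^d$ and $A_ix=B_i^T(B_ix-b_i)$. Then $\{x_n\}$ converges to the common minimizer nearest to $x_1$.*

*Proof.* Each $A_i$ is affine, hence Lipschitz continuous, and $\langle A_ix-A_iy,x-y\rangle=\|B_i(x-y)\|^2\ge0$. The set $VI(A_i,\mathbb R^d)$ consists of the zeros of $A_i$, which are the minimizers of the $i$th problem. Theorem 2.5 therefore applies. □

In particular, a constant inertial parameter is allowed, and no condition on the iterates has to be checked. A common minimizer exists when $N=1$ or when the data are free of noise. For noisy data and $N\ge2$, it may fail to exist.

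## 4. Conclusions

For monotone, Lipschitz continuous operators with a common solution, strong convergence of Algorithm 2.1 rests on inequalities (7) and (8). Inequality (8) keeps $F$ inside $C_n$, controls $y_n^i-s_n$, and shows that a weak cluster point is a solution. Inequality (7) bounds the iterates, makes their increments vanish, and gives norm convergence to the nearest solution. Inertia enters only through the relation $s_n-x_n\to0$, which holds for every bounded sequence $\{\theta_n\}$.
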